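# An interior pattern search algorithm with 2n directions for noisy minimization under arbitrarily degenerate linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pattern search methods for linearly constrained problems poll the generators of a cone of feasible directions. Under degeneracy, the number of generators may be exponential. We prove that $2n$ directions suffice for every $n$-dimensional polyhedron, provided that the search starts in the relative interior, with a step that is small compared with the distance to the boundary. The directions come from one projection and one eigendecomposition, and every trial point is feasible. For a semiconcave objective function with bounded noise, an unsuccessful poll bounds the KKT residual by the same expression as in unconstrained coordinate search. With $m$ inequalities and step length $\alpha_k$, the multipliers are supported on constraints within distance $2\sqrt n\,\alpha_k\ln(m(k+3)^2)$ of the $k$-th iterate. No cosine measure or condition number appears. If there is no noise and the function is bounded below, an $\omega$-KKT point is found in $O(n^2\omega^{-2}\log^2(mn/\omega))$ evaluations, for $\omega\le1/2$ below the initial distance to the boundary. Concave square-root singularities at the boundary are allowed. Two lower bounds show that, for monotone methods with patterns of polynomial size, neither the interior start nor an enlarged activity tolerance can be dispensed with in guarantees of this kind.

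**Keywords:** Derivative-free optimization; pattern search; linearly constrained minimization; degenerate constraints; noisy optimization; worst-case complexity.

**AMS Subject Classification:** 90C56; 90C30; 90C60; 65K05

## 1 Introduction

A pattern search method evaluates the objective function on a stencil fixed before the poll begins, and moves if one of the values is good enough. Its analysis rests on what can be concluded when no value is. Suppose that $f_s$ has an $L$-Lipschitz gradient and is observed with errors of size at most $\delta$. If none of the $2n$ points $x\pm\alpha e_j$ improves the observed value by more than $\gamma\alpha^2$, then

$$\|\nabla f_s(x)\|\le \sqrt n\left[\left(\frac L2+\gamma\right)\alpha+\frac{2\delta}{\alpha}\right].\tag{1}$$

Estimates of this type underlie implicit filtering [11] and the $O(n^2\omega^{-2})$ bound on the evaluations needed to reach a gradient of norm $\omega$ [19]. No other positive spanning set improves the order $n^2$ in that analysis [5].

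For linear constraints, Lewis and Torczon [15] replaced the coordinate directions by generators of the cones defined by the nearby constraints. The same principle is used by Lucidi, Sciandrone and Tseng [16], by Kolda, Lewis and Torczon [12], and in the randomized methods of Gratton, Royer, Vicente and Zhang [6]. Roberts and Royer [17] obtain complexity bounds from poll sets that cover the local feasible displacements. This approach has two costs. First, a generating set must contain every extreme ray, and $2n-2$ inequalities can define a cone with $2^{n-1}$ of them. Implementations therefore enumerate rays in the degenerate case [1, 14]. Second, the counterpart of (1) in [12] involves a cosine measure of the generators, which depends on the constraint matrix.

Diniz-Ehrhardt, Ferreira and Santos [4] proposed the algorithm PSIFA for noisy problems. Their aim was to treat degenerate and nondegenerate constraints alike, through a small pattern given by a pseudo-inverse. They also reported good results for a sum of square roots of the slacks and for nonvanishing noise, two situations outside their theory. The pseudo-inverse pattern, however, need not contain any feasible direction at a degenerate vertex (see § 5.1). The question behind their work thus remains: can a small pattern, computed without enumeration, serve every polyhedron?

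We give a positive answer for searches started in the interior. Our algorithm has the following properties.

- It polls at most $2n$ points per iteration. They depend only on the constraints, the iterate, the step length and the iteration counter. If the initial step is small compared with the initial slacks, all of them are strictly feasible, whatever the objective function and the polling order (Theorem 3.1 and Proposition 4.1).
- At an unsuccessful iteration, (1) holds **with the same constants**, the gradient being replaced by the KKT residual for a slightly enlarged working set. Only semiconcavity of $f_s$ is needed, so the square-root function and the bounded noise tested in [4] are covered (Theorem 4.2).
- For noise-free semiconcave functions that are bounded below, and accuracies below the initial distance to the boundary, the evaluation complexity is that of unconstrained coordinate search up to logarithms (Theorem 4.4).

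To our knowledge, no previous deterministic pattern search combines polynomially many directions with such guarantees on arbitrary polyhedra.

The idea is to *enclose* the cone of feasible directions instead of generating it. An enclosing pattern may be small, but its directions move towards some nearby constraints, and the objective function decides which direction is taken. The difficulty is to keep these losses of slack from accumulating. We construct an enclosing pattern in which no direction increases an exponentially weighted sum over the nearby constraints.

Exponential sums are classical in balancing games [18] and in constraint aggregation [13], and we borrow the potential from there. Tilting directions towards the interior is also an old device. It was recently applied to sets of $O(n)$ directions by Greenstein and Hallak [7], who use exact line searches and a decomposition constant of the direction set. Enumeration can also be avoided by leaving the pattern search framework, for instance by minimizing interpolation models of a smooth function [9], or by adding a barrier to the objective function [3]. Here the usual acceptance test on $f$ is kept, and only the pattern and the activity tolerance change.

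Section 2 states the problem and the stationarity measure. Section 3 presents the pattern and the algorithm, which is analyzed in Section 4. Section 5 contains the lower bounds, and Section 6 closes the paper.

Throughout, $\|\cdot\|$ is the Euclidean norm, $M^+$ is the pseudo-inverse of $M$, and $B(x,\varrho)$ is the closed ball of center $x$ and radius $\varrho$.

## 2 Background

We consider the problem

$$\min\ f(x)\equiv f_s(x)+\Phi(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n\mid s_i(x)\equiv a_i^\top x-b_i\ge0,\ i=1,\dots,m\},\tag{2}$$

where only values of $f$ are available and $\Phi$ represents noise. We assume that $m\ge1$, that $\|a_i\|=1$, and that $\Omega$ has nonempty interior. A system $\ell\le Ax\le u$, possibly with equalities, is put in this form by taking orthonormal coordinates on its affine hull. The set $\Omega$ may be unbounded, and the inequalities may be redundant or linearly dependent.

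For $x\in\Omega$ and $\epsilon\ge0$, the working set and its cone of feasible directions are

$$\mathcal I(x,\epsilon)=\{i\mid s_i(x)\le\epsilon\},\qquad \mathcal K^\circ(x,\epsilon)=\{v\mid a_i^\top v\ge0,\ i\in\mathcal I(x,\epsilon)\}.$$

The tangent cone is $\mathcal T_\Omega(x)=\mathcal K^\circ(x,0)$. The *KKT residual* of a vector $g$ is

$$\chi(x,\epsilon,g)=\min_{\lambda\ge0}\Big\|g-\sum_{i\in\mathcal I(x,\epsilon)}\lambda_ia_i\Big\|=\max\{-g^\top v\mid v\in\mathcal K^\circ(x,\epsilon),\ \|v\|\le1\}.\tag{3}$$

By Moreau's decomposition, both expressions equal the norm of the projection of $-g$ onto $\mathcal K^\circ(x,\epsilon)$. The residual is nonincreasing in $\epsilon$.

**Definition 2.1.** The function $f_s$ is *$L$-semiconcave*, with $L\ge0$, if for each $x\in\operatorname{int}\Omega$ there is a vector $g$ such that

$$f_s(y)\le f_s(x)+g^\top(y-x)+\frac L2\|y-x\|^2\qquad\text{for all }y\in\operatorname{int}\Omega.\tag{4}$$

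The set of these vectors is denoted by $\partial^+f_s(x)$. The point $x$ is an *$\omega$-KKT point* if $\chi(x,\omega,g)\le\omega$ for every $g\in\partial^+f_s(x)$.

For differentiable functions this is the usual approximate KKT condition (cf. [2, 12]). Functions with $L$-Lipschitz gradient are $L$-semiconcave, and so are their finite minima. Adding a concave function preserves the property. In particular, the test function $\sum_i\sqrt{s_i(x)}$ of [4] is $0$-semiconcave, although its gradient is unbounded.

## 3 The algorithm

We fix the constant

$$\tau=2\sqrt n.$$

### 3.1 Building the pattern

The following theorem is the basis of the method. Property (a) limits the loss of slack. Property (b) says that the pattern represents the cone as efficiently as the coordinate directions represent $\mathbb R^n$.

**Theorem 3.1.** *Let $\{a_i\}_{i\in\mathcal I}$ be a finite family of unit vectors in $\mathbb R^n$, let $w_i>0$ be arbitrary weights, and let $\mathcal C=\{v\mid a_i^\top v\ge0,\ i\in\mathcal I\}$. There is a set $\mathcal P$ of at most $2n$ vectors of norm at most one such that:*

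*(a) every $d\in\mathcal P$ satisfies*

$$\sum_{i\in\mathcal I}w_i\exp(-a_i^\top d/\tau)\le\sum_{i\in\mathcal I}w_i;$$

*(b) every $v\in\mathcal C$ can be written as $v=\sum_{d\in\mathcal P}c_d\,d$, with $c_d\ge0$ and $\sum_dc_d\le\sqrt n\,\|v\|$.*

*Proof.* Define

$$h=\sum_{i\in\mathcal I}w_ia_i,\qquad M=\sum_{i\in\mathcal I}w_ia_ia_i^\top,$$

and let $\hat h$ be the projection of $h$ onto $\mathcal C$. Then

$$h^\top\hat h=\|\hat h\|^2\qquad\text{and}\qquad 0\le h^\top v\le\hat h^\top v\quad\text{for all }v\in\mathcal C.\tag{5}$$

Suppose first that $\hat h=0$, which includes the case $\mathcal I=\emptyset$. For $v\in\mathcal C$, the nonnegative terms of $h^\top v=\sum_iw_ia_i^\top v$ must all vanish. Hence $\mathcal C$ is the subspace orthogonal to all the $a_i$. An orthonormal basis of $\mathcal C$ together with its opposite satisfies (a) and (b).

Suppose now that $\beta=\|\hat h\|>0$, and put $p=\hat h/\beta$. Then $p\in\mathcal C$ and $h^\top p=\beta$. Choose an orthonormal basis $u_1,\dots,u_{n-1}$ of $h^\perp$ that diagonalizes the quadratic form of $M$ on this subspace. Thus $u_j^\top Mu_l=0$ for $j\ne l$, and we write $\kappa_j=u_j^\top Mu_j\ge0$. Set

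$$t_j=\frac{\kappa_j}{\tau\beta},\qquad d_j^\pm=\frac{\pm u_j+t_jp}{1+t_j},\qquad\mathcal P=\{p\}\cup\{d_j^\pm\mid j=1,\dots,n-1\}.\tag{6}$$

Each of these $2n-1$ vectors is a convex combination of unit vectors, so its norm is at most one.

To prove (a), consider the convex function

$$W(d)=\sum_{i\in\mathcal I}w_i\big(\exp(-a_i^\top d/\tau)-1\big).$$

We have $e^t\le1+t+\frac34t^2$ for $|t|\le\frac12$, and $e^{-t}\le1-\frac34t$ for $0\le t\le\frac12$. Since $\tau\ge2$, $h^\top u_j=0$ and $a_i^\top p\ge0$, it follows that

$$W(\pm u_j)\le\frac{3\kappa_j}{4\tau^2},\qquad W(p)\le-\frac{3\beta}{4\tau}<0.$$

By convexity and the choice of $t_j$,

$$W(d_j^\pm)\le\frac{W(\pm u_j)+t_jW(p)}{1+t_j}\le0.$$

To prove (b), take $v\in\mathcal C$ and put $z_0=h^\top v/\beta\ge0$. The vector $z=v-z_0p$ is orthogonal to $h$, so $z=\sum_{j=1}^{n-1}z_ju_j$. By (5), $p^\top v\ge z_0$. Therefore $\|z\|^2=\|v\|^2-2z_0p^\top v+z_0^2\le\|v\|^2-z_0^2$, that is,

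$$\sum_{j=0}^{n-1}z_j^2\le\|v\|^2.\tag{7}$$

The $a_i$ are unit vectors and $a_i^\top v\ge0$, so

$$\|Mv\|\le\sum_{i\in\mathcal I}w_i\,a_i^\top v=\beta z_0.$$

In the same way $\|Mp\|\le\beta$, and hence $\|Mz\|\le2\beta z_0$. As $u_j^\top Mz=\kappa_jz_j$, the Cauchy–Schwarz inequality gives

$$\sum_{j=1}^{n-1}t_j|z_j|=\frac1{\tau\beta}\sum_{j=1}^{n-1}|u_j^\top Mz|\le\frac{\sqrt n\,\|Mz\|}{\tau\beta}\le z_0.\tag{8}$$

Let $d_j=d_j^+$ if $z_j\ge0$, and $d_j=d_j^-$ otherwise. Then

$$v=\sum_{j=1}^{n-1}(1+t_j)|z_j|\,d_j+\Big(z_0-\sum_{j=1}^{n-1}t_j|z_j|\Big)p.$$

All the coefficients are nonnegative, by (8). Their sum is $\sum_{j=0}^{n-1}|z_j|$, which is at most $\sqrt n\|v\|$ by (7). □

We apply the construction to the working set, giving larger weights to the closer constraints.

**Procedure for building the pattern**

*Input:* $x\in\Omega$, $\alpha>0$, $\epsilon>0$. *Output:* $\mathcal P$.

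**Step 1.** For $i\in\mathcal I(x,\epsilon)$, set $w_i=\exp(-s_i(x)/(\tau\alpha))$. Form $h$ and $M$.

**Step 2.** Compute the projection $\hat h$ of $h$ onto $\mathcal K^\circ(x,\epsilon)$.

**Step 3.** If $\hat h=0$, return an orthonormal basis of the null space of $M$, together with its opposite.

**Step 4.** Otherwise, diagonalize $M$ on $h^\perp$ and return the set (6).

Step 2 is a nonnegative least-squares problem, and the remaining work is dense linear algebra. No extreme ray is computed.

### 3.2 The iteration

Proximity to the boundary is measured by the potential

$$\Psi(x,\alpha)=\sum_{i=1}^m\exp\left(-\frac{s_i(x)}{\tau\alpha}\right).$$

If $\Psi(x,\alpha)<1$, then all the slacks at $x$ are positive.

**Algorithm 1: Interior pattern search**

*Input.* $x^0\in\operatorname{int}\Omega$ and $\alpha_0>0$ with $\Psi(x^0,\alpha_0)\le\frac12$; $\gamma>0$; a summable sequence $\eta_k\ge0$.

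**For** $k=0,1,\dots$ **do**

**Step 1.** Set $\epsilon_k=\tau\alpha_k\ln\big(m(k+3)^2\big)$.

**Step 2.** Obtain $\mathcal P^k$ from the procedure with input $(x^k,\alpha_k,\epsilon_k)$.

**Step 3.** If some $d\in\mathcal P^k$ satisfies

$$f(x^k+\alpha_kd)<f(x^k)-\gamma\alpha_k^2+\eta_k,\tag{9}$$

choose any such $d$, and set $x^{k+1}=x^k+\alpha_kd$ and $\alpha_{k+1}=\alpha_k$. The iteration is *successful*.

**Step 4.** Otherwise, set $x^{k+1}=x^k$ and $\alpha_{k+1}=\alpha_k/2$. The iteration is *unsuccessful*.

**Remarks concerning Algorithm 1:**

1. *Initialization.* Let $\sigma_0=\min_is_i(x^0)$. Any $\alpha_0\le\sigma_0/(\tau\ln(2m))$ is admissible. An interior point can be found by linear programming, without evaluating $f$.

2. *Acceptance.* The choice $\eta_k=0$ gives the standard monotone test. Positive values give a nonmonotone test of the kind used in [4]. The potential plays no part in (9).

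3. *Polling.* The poll may stop at the first success. We call it *complete* if Step 3 selects a trial point of least value.

4. *Acceleration.* After a success, $x^{k+1}$ may be replaced by any point $y$ with $f(y)\le f(x^{k+1})$ and $\Psi(y,\alpha_k)\le(k+2)/(k+3)$, such as a quasi-Newton point [4, 11]. Results 4.1–4.5 remain valid, with the same proofs.

## 4 Convergence analysis

We begin with feasibility, which requires no assumption on $f$.

**Proposition 4.1.** *For every $k$, $\Psi(x^k,\alpha_k)\le(k+1)/(k+2)$. All the iterates and all the trial points $x^k+\alpha_kd$, $d\in\mathcal P^k$, belong to $\operatorname{int}\Omega$.*

*Proof.* The bound holds for $k=0$. Assume it for $k$, and let $y=x^k+\alpha_kd$ with $d\in\mathcal P^k$. In passing from $x^k$ to $y$, the $i$-th term of $\Psi(\cdot,\alpha_k)$ is multiplied by $\exp(-a_i^\top d/\tau)$.

By Theorem 3.1(a), the sum of the terms in the working set does not increase. Each of the other terms is initially smaller than $1/(m(k+3)^2)$, and is multiplied by at most $e^{1/2}<2$. Consequently,

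$$\Psi(y,\alpha_k)\le\frac{k+1}{k+2}+\frac1{(k+3)^2}\le\frac{k+2}{k+3}<1.$$

Thus $y\in\operatorname{int}\Omega$, and the bound is preserved by a successful iteration. An unsuccessful iteration decreases the potential, because the slacks are positive and the step is halved. □

As in [4, 11], the size of the noise on the stencil is

$$\delta_k=\max\big\{|\Phi(x^k+\alpha_kd)|\ \big|\ d\in\mathcal P^k\cup\{0\}\big\}.$$

The next theorem extends (1) to arbitrary polyhedra.

**Theorem 4.2.** *Let $f_s$ be $L$-semiconcave. At every iteration of Algorithm 1, and for every $g\in\partial^+f_s(x^k)$,*

$$\min_{d\in\mathcal P^k\cup\{0\}}f(x^k+\alpha_kd)\le f(x^k)-\frac{\alpha_k}{\sqrt n}\chi(x^k,\epsilon_k,g)+\frac L2\alpha_k^2+2\delta_k.\tag{10}$$

*In particular, if the iteration is unsuccessful, then*

$$\chi(x^k,\epsilon_k,g)\le\sqrt n\left[\left(\frac L2+\gamma\right)\alpha_k+\frac{2\delta_k}{\alpha_k}\right].\tag{11}$$

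*Proof.* Write $\chi=\chi(x^k,\epsilon_k,g)$. If $\chi=0$, then $d=0$ gives (10). Otherwise, by (3), there is a unit vector $v\in\mathcal K^\circ(x^k,\epsilon_k)$ with $g^\top v=-\chi$. Theorem 3.1(b) gives $-\chi=\sum_dc_d\,g^\top d$, with $c_d\ge0$ and $\sum_dc_d\le\sqrt n$. Hence $g^\top d\le-\chi/\sqrt n$ for some $d\in\mathcal P^k$.

The corresponding trial point is interior, by Proposition 4.1. Applying (4) and accounting for the noise at both points, we obtain (10). At an unsuccessful iteration, the left-hand side of (10) is at least $f(x^k)-\gamma\alpha_k^2$, which gives (11). □

For the rest of this section, assume that $f$ is bounded below on $\operatorname{int}\Omega$, and put

$$\Delta=f(x^0)-\inf_{\operatorname{int}\Omega}f+\sum_{k\ge0}\eta_k.$$

**Lemma 4.3.** *The sum of $\alpha_k^2$ over the successful iterations is at most $\Delta/\gamma$. There are infinitely many unsuccessful iterations, $\alpha_k\to0$, $\epsilon_k\to0$, and $\{f(x^k)\}$ converges.*

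*Proof.* The first assertion follows by summing (9). Since a success leaves the step unchanged, there must be infinitely many failures. These contribute at most $\frac43\alpha_0^2$ to $\sum_k\alpha_k^2$. The steps are nonincreasing, so

$$(k+1)\alpha_k^2\le\Delta/\gamma+\tfrac43\alpha_0^2.$$

Thus $\alpha_k=O(k^{-1/2})$ and $\epsilon_k=O(k^{-1/2}\log k)$. Finally, the sequence $f(x^k)+\sum_{j\ge k}\eta_j$ is nonincreasing and bounded below. □

We can now state the complexity of the method.

**Theorem 4.4.** *Let $f_s$ be $L$-semiconcave, let $f$ be bounded below, and let $|\Phi|\le\delta$.*

*(i) Given $0<\bar\alpha\le\alpha_0$, put*

$$K=\frac{4\Delta}{\gamma\bar\alpha^2}+\log_2\frac{\alpha_0}{\bar\alpha}+2.$$

*After at most $1+2nK$ evaluations, Algorithm 1 has completed an unsuccessful iteration $k$ such that, for all $g\in\partial^+f_s(x^k)$,*

$$\chi(x^k,\epsilon_k,g)\le\sqrt n\left[\left(\frac L2+\gamma\right)\bar\alpha+\frac{4\delta}{\bar\alpha}\right],\qquad\epsilon_k\le2\sqrt n\,\bar\alpha\ln\big(m(K+2)^2\big).\tag{12}$$

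*(ii) Let $\delta=0$, $\alpha_0=\min\{1,\sigma_0\}/(\tau\ln(2m))$ and $0<\omega\le\min\{\frac12,\sigma_0\}$. Then an $\omega$-KKT point is reached within*

$$C\,n^2\,\omega^{-2}\ln^2(mn/\omega)$$

*evaluations, where $C$ depends only on $\gamma$ and on upper bounds for $\Delta$ and $L$.*

*Proof.* (i) By Lemma 4.3, there is an unsuccessful iteration $k$ with $\alpha_k\in(\bar\alpha/2,\bar\alpha]$. Up to and including it, there are at most $4\Delta/(\gamma\bar\alpha^2)$ successes and at most $\log_2(\alpha_0/\bar\alpha)+2$ failures. Hence $k+1\le K$, and (12) follows from (11) and Step 1.

(ii) Put $\Lambda=\ln(mn/\omega)\ge\ln(2m)$ and $\bar\alpha=c\,\omega/(\sqrt n\Lambda)$, with $0<c\le\frac12$. Then $\bar\alpha\le\alpha_0<1$ and $K+2\le C_1n\Lambda^2/(c\omega)^2$, where $C_1$ depends only on a bound for $\Delta/\gamma$. It follows that

$$\ln\big(m(K+2)^2\big)\le C_2\big(1+\ln(1/c)\big)\Lambda,$$

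with $C_2$ depending only on $C_1$. The two bounds in (12) are therefore at most $c(L/2+\gamma)\omega/\ln2$ and $2C_2c(1+\ln(1/c))\omega$. Both are at most $\omega$ when $c$ is small enough. □

For persistent noise, take $\bar\alpha=\sqrt{\delta/(L+\gamma)}$ in (i), provided this does not exceed $\alpha_0$. The residual is then at most $5\sqrt{n(L+\gamma)\delta}$. The iterations themselves use neither $L$ nor $\delta$.

On a bounded polyhedron, the residual also controls the gap $\max_{y\in\Omega}g^\top(x-y)$. This quantity involves no activity tolerance, and it bounds $f_s(x)-\inf_\Omega f_s$ when $f_s$ is convex and $g=\nabla f_s(x)$.

**Corollary 4.5.** *Let $\Omega$ have finite diameter $D$. If $\epsilon_k\le\sigma_0$, then every vector $g$ satisfies*

$$\max_{y\in\Omega}g^\top(x^k-y)\le D\left(\chi(x^k,\epsilon_k,g)+\frac{\epsilon_k}{\sigma_0}\|g\|\right).\tag{13}$$

*Suppose in addition that $\Phi=0$, that $f_s$ is $L$-semiconcave and bounded below, and that the vectors in $\partial^+f_s$ have norm at most $G$. Run Algorithm 1 from the center of the largest-volume ellipsoid in $\Omega$, in coordinates that make this ellipsoid a unit ball, with $\alpha_0=1/(\tau\ln(2m))$. For every $\omega\in(0,\frac12]$, a point with gap at most $\omega$ is reached in $O(n^4\omega^{-2}\ln^2(mn/\omega))$ evaluations. The constant depends only on $\Delta$, $\gamma$, $LD^2$ and $GD$.*

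*Proof.* Given $y\in\Omega$, let $y'=y+(\epsilon_k/\sigma_0)(x^0-y)$. All the slacks at $y'$ are at least $\epsilon_k$, so $y'-x^k\in\mathcal K^\circ(x^k,\epsilon_k)$. By (3), $g^\top(x^k-y')\le D\chi(x^k,\epsilon_k,g)$. Adding $g^\top(y'-y)\le D\|g\|\epsilon_k/\sigma_0$ proves (13).

The gap is invariant under affine changes of variables. In the new coordinates, with the normals rescaled to unit length, $\sigma_0\ge1$. The diameter is at most $2n$ by John's theorem [10], and $L$ and $G$ may be replaced by $LD^2$ and $GD$. Apply Theorem 4.4(ii) with accuracy $\omega/(2n(1+GD))$, and then (13). □

Thus, after one change of variables, the shape of the polytope disappears from the bound.

We turn to limit points. Here semiconcavity can be weakened to the following local condition at $x^*\in\Omega$.

**(H)** There is a map $g:\operatorname{int}\Omega\to\mathbb R^n$ such that, for each $\zeta>0$, the inequality

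$$f_s(y)\le f_s(x)+g(x)^\top(y-x)+\zeta\|y-x\|$$

holds for all $x,y\in\operatorname{int}\Omega$ sufficiently close to $x^*$.

Our hypothesis on the noise is that of [4, Theorem 4.11], imposed at all iterations.

**Theorem 4.6.** *Let $f$ be bounded below and let $\delta_k/\alpha_k\to0$. Let $x^*$ be a limit point of the unsuccessful iterates or, if polling is complete, any limit point of $\{x^k\}$. If (H) holds at $x^*$, then*

$$\limsup_{x\to x^*,\ x\in\operatorname{int}\Omega}g(x)^\top v\ge0\qquad\text{for all }v\in\mathcal T_\Omega(x^*).\tag{14}$$

*Proof.* Suppose that (14) fails for a unit vector $v$. We can choose $\zeta,\varrho>0$ so that, on $B(x^*,2\varrho)\cap\operatorname{int}\Omega$:

- $g(x)^\top v\le-4\sqrt n\,\zeta$;
- the inequality in (H) holds with this $\zeta$;
- the constraints inactive at $x^*$ have slacks bounded away from zero.

Let $k$ be large and $x^k\in B(x^*,\varrho)$. By Lemma 4.3 and the hypothesis on the noise, $\alpha_k\le\varrho$, $\gamma\alpha_k<2\zeta$ and $2\delta_k\le\zeta\alpha_k$. Since $\epsilon_k\to0$, we also have $\mathcal I(x^k,\epsilon_k)\subseteq\mathcal I(x^*,0)$, so $v\in\mathcal K^\circ(x^k,\epsilon_k)$. Theorem 3.1(b) provides $d\in\mathcal P^k$ with $g(x^k)^\top d\le-4\zeta$. Hence

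$$f(x^k+\alpha_kd)\le f(x^k)-2\zeta\alpha_k,$$

and the iteration is successful. Therefore $x^*$ is not a limit point of the unsuccessful iterates.

If polling is complete, each such iteration satisfies $f(x^{k+1})\le f(x^k)-2\zeta\|x^{k+1}-x^k\|$. There are infinitely many failures, so every sufficiently late visit to $B(x^*,\varrho/2)$ is followed by an exit from $B(x^*,\varrho)$. Between the visit and the exit, $f$ decreases by at least $\zeta\varrho$. As $\{f(x^k)\}$ converges, there are only finitely many visits, and $x^*$ is not a limit point of $\{x^k\}$. □

**Corollary 4.7.** *Let $f_s(x)=F(x)+\sum_i\varphi_i(s_i(x))$, where $F$ is continuously differentiable and each $\varphi_i$ is concave and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$. Under the assumptions of Theorem 4.6 on $f$, on the noise and on the limit point $x^*$, the one-sided directional derivatives satisfy*

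$$f_s'(x^*;v)\in[0,+\infty]\qquad\text{for all }v\in\mathcal T_\Omega(x^*).$$

*In particular, if $f_s$ is continuously differentiable, then $x^*$ is a KKT point.*

*Proof.* Condition (H) holds with $g=\nabla f_s$, and

$$g(x)^\top v=\nabla F(x)^\top v+\sum_i\varphi_i'(s_i(x))\,a_i^\top v.$$

The terms of the constraints inactive at $x^*$ are continuous there. For an active constraint, either $a_i^\top v=0$ and the term vanishes, or $a_i^\top v>0$ and it tends to $\varphi_i'(0^+)a_i^\top v\in(-\infty,+\infty]$. Thus $g(x)^\top v\to f_s'(x^*;v)$, and (14) applies. □

## 5 Degenerate cones and lower bounds

Algorithm 1 departs from PSIFA in its pattern, its starting point and its tolerance. We examine these three choices on degenerate cones.

### 5.1 The pseudo-inverse pattern

Let $\Omega=\{x\in\mathbb R^3\mid|x_1|\le x_3,\ |x_2|\le x_3\}$, and let $V$ have as columns the outward normals $(\pm1,0,-1)$ and $(0,\pm1,-1)$. The null space of $V^\top$ is trivial, and $VV^\top=\operatorname{diag}(2,2,4)$. The columns of $V(V^\top V)^+=(VV^\top)^{-1}V$ are therefore

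$$(\pm\tfrac12,0,-\tfrac14),\qquad(0,\pm\tfrac12,-\tfrac14).$$

Neither these vectors nor their opposites belong to $\Omega$. The pattern of [4, Proposition 3.1] thus contains no feasible direction at the origin, and PSIFA started there never moves.

### 5.2 The starting point

No other small pattern can succeed from every boundary point. We use Hoeffding's inequality [8] in the following form: if $\sigma$ is a uniformly random sign vector and $t>0$, then $\sigma^\top y>t\|y\|$ with probability at most $e^{-t^2/2}$. We write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, with $n\ge2$.

**Proposition 5.1.** *Let $\Omega=\{(y,z)\mid\|y\|_\infty\le z\le1\}$. For any set of fewer than $e^{(n-1)/8}$ feasible points, there is a linear function $f$ that is nonnegative at all of them, although $\chi(0,\epsilon,\nabla f)\ge\frac14$ for every $\epsilon\in[0,1)$.*

*Proof.* For $\sigma\in\{-1,1\}^{n-1}$, let

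$$f_\sigma(y,z)=\frac1{\sqrt n}\left(\frac{n-1}2z-\sigma^\top y\right).$$

Its slope along the unit feasible direction $(\sigma,1)/\sqrt n$ is $-(n-1)/(2n)\le-\frac14$. At a feasible point, $\|y\|\le z\sqrt{n-1}$, so $f_\sigma(y,z)<0$ implies $\sigma^\top y>\frac12\sqrt{n-1}\,\|y\|$. This has probability at most $e^{-(n-1)/8}$. A union bound completes the proof. □

Consider a deterministic monotone method whose feasible trial points depend on $f$ only through past successes and failures. Its trial points are fixed in advance until the first success. Started at the origin, it may therefore need exponentially many evaluations to make one move.

### 5.3 The tolerance

The tolerance in [4, 12] is essentially the step length. This is too small for a pattern of polynomial size with property (b), even from an interior start and with directions allowed outside the cone.

**Proposition 5.2.** *For each $n\ge2$ there is a polyhedral cone $\Omega\subset\mathbb R^n$ with the following property. Let $\alpha>0$ and $N\ge1$ satisfy*

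$$\bar\epsilon\equiv10^{-6}\,\frac{\alpha\sqrt n}{\ln(2N)}\ge\alpha.$$

*Then there is a smooth concave function $q$, bounded below on $\Omega$, such that*

$$\min_{d\in\mathcal P}q(x+\alpha d)\le q(x)-\frac{\alpha}{10\sqrt n}\tag{15}$$

*whenever $x\in\Omega$, $\epsilon\le\bar\epsilon$, and $\mathcal P$ consists of at most $N$ vectors of norm at most one that satisfy Theorem 3.1(b) for the cone $\mathcal K^\circ(x,\epsilon)$.*

*Proof.* By scaling, assume $\alpha=1$. Since $\mathcal K^\circ(x,\bar\epsilon)\subseteq\mathcal K^\circ(x,\epsilon)$, we may take $\epsilon=\bar\epsilon\ge1$. Put $r=1/\sqrt n$.

Choose a finite set $\Theta$ of unit vectors in $\mathbb R^{n-1}$ with $\max_{\theta\in\Theta}\theta^\top y\ge\frac34\|y\|$ for all $y$. Define $\Omega$ by the slacks $s_\theta(y,z)=(z-\theta^\top y)/\sqrt2$. Then

$$\{z\ge\|y\|\}\subseteq\Omega\subseteq\{z\ge\tfrac34\|y\|\}.$$

Let $\psi(y)=\frac12\sqrt{\|y\|^2+\epsilon^2}$ and $q(y,z)=z-\psi(y)$. This function is concave, $\|\nabla q\|\le2$, and $q\ge z/3-\epsilon/2\ge-\epsilon/2$ on $\Omega$.

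*Case $z\ge9\epsilon$.* The vector $v=(0,\sqrt2\epsilon)-x$ has inner product $\epsilon-s_\theta(x)$ with the unit normal of constraint $\theta$. Hence $v\in\mathcal K^\circ(x,\epsilon)$. Moreover,

$$\nabla q(x)^\top v\le\tfrac12\|y\|+\sqrt2\epsilon-z\le-z/6,\qquad\|v\|\le5z/3.$$

By (b), some $d\in\mathcal P$ has $\nabla q(x)^\top d\le-r/10$. Concavity gives (15).

*Case $z<9\epsilon$.* Now $\|y\|\le12\epsilon$. On $B(0,13\epsilon)$, the eigenvalues of $\nabla^2\psi$ are at least $1/(2\cdot170^{3/2}\epsilon)$. Thus every $d=(d_y,d_z)\in\mathcal P$ satisfies

$$q(x+d)-q(x)\le\nabla q(x)^\top d-10^{-4}\|d_y\|^2/\epsilon.\tag{16}$$

Put $\xi^2=2\ln(2N)/(n-1)$. By Hoeffding's inequality and a union bound, there is a unit vector $e=\sigma/\sqrt{n-1}$ with $e^\top d_y\le\xi\|d_y\|$ for all $d\in\mathcal P$.

The vector $v=r(e,1)/\sqrt2$ has norm $r$ and lies in $\Omega\subseteq\mathcal K^\circ(x,\epsilon)$. By (b), $v=\sum_dc_dd$ with $c_d\ge0$ and $\sum_dc_d\le1$. Therefore

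$$\frac r{\sqrt2}=\sum_dc_d\,e^\top d_y\le\xi\Big(\sum_dc_d\|d_y\|^2\Big)^{1/2}.$$

Multiplying (16) by $c_d$ and summing, we obtain

$$\sum_dc_d\big(q(x+d)-q(x)\big)\le2r-\frac{10^{-4}r^2}{2\xi^2\epsilon}\le-r,$$

where the last step uses the value of $\epsilon$ and $n-1\ge n/2$. Since $\sum_dc_d\le1$, some $d$ satisfies (15). □

Because $q$ is bounded below on $\Omega$, repeatedly moving to the best trial point must produce a pattern with an infeasible trial point. This happens within $1+10\sqrt n\,(q(x^0)-\inf_\Omega q)/\alpha$ iterations. In particular, keeping both feasibility and property (b) with the tolerance $\epsilon=\alpha$ requires $N>\frac12\exp(10^{-6}\sqrt n)$.

The cone used here has exponentially many facets. The proposition shows that the tolerance must be enlarged, but not that the factors $\sqrt n$ and $\ln m$ in Step 1 are needed simultaneously.

## 6 Final remarks

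From an interior starting point with a suitably small initial step, pattern search needs only $2n$ directions on any polyhedron. Degeneracy affects neither the size of the poll nor the constants in the stencil estimate (11). The number of constraints enters only through logarithms, in the activity tolerance and in the initial step. Since the analysis uses only an upper expansion of $f_s$, it also covers the square-root objective function of [4], and it gives an explicit residual bound under nonvanishing noise.

Our results assume exact arithmetic in the construction of the pattern, and we have not tested the algorithm numerically. Two questions remain open. The first is whether the factor $\sqrt n$ in the tolerance can be reduced when $m$ is polynomial in $n$. The second is whether the dependence on the iteration counter can be removed while all the constants remain polynomial.
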